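# Element-wise Asymptotics of PageRank in Undirected Random Graphs with Heterogeneous Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** On undirected expanders with comparable degrees, PageRank with a well-spread restart distribution is known to be close to a mixture of that distribution and the degree distribution. We study graphs whose degrees are not comparable. For general expanders we bound the total variation error without any degree assumption, and show that the approximation can fail once the degree ratio diverges. For random graphs with independent edges we prove a Bernstein-type bound for every entry of PageRank. In particular, let the restart be uniform, the damping factor be $\alpha\ge1/2$, and the minimum expected degree satisfy $(1-\alpha)w_{\min}\gg\log n$. Then with high probability every entry agrees with the PageRank of the expected graph up to a factor $1+O(\sqrt{\log n/((1-\alpha)w_{\min})})$. Nothing is assumed about the spectrum or the largest degree, and examples with $w_{\min}=O(n^{1/4})$ attain this order. For fixed $\alpha$ and uniform restart, the mixture approximation therefore holds element-wise on all Chung-Lu graphs with $w_{\min}\gg\log n$, including power-law graphs. When the average degree and $\log n$ are both $O(w_{\min})$, we determine exactly for which Chung-Lu graphs it holds.

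## 1 Introduction

PageRank is a standard tool for ranking vertices [2] and for finding clusters [3]. Both uses depend on individual entries of the PageRank vector, often in networks whose degrees differ by orders of magnitude.

The analysis of PageRank in undirected random graphs was started by Avrachenkov, Kadavankandy, Ostroumova Prokhorenkova and Raigorodskii [1]. Assuming a bounded ratio between the largest and smallest degree, they proved that on expanders PageRank is close in total variation to a mixture of the preference vector and the degree distribution. Under the same restriction they obtained element-wise convergence for Chung-Lu graphs, and a total variation result for the Stochastic Block Model (SBM). They left open whether the restriction is needed and what happens in power-law graphs.

Later, an $L^2$ approximation was proved for a planted subgraph model [4]. Li, Chien and Milenkovic [5] proved $L^1$ convergence to the PageRank of the expected graph for independent edges, when that graph has a spectral gap and its degrees satisfy $w_{\max}\log n=o(w_{\min}^2)$. Closest to our work, Chen, Zhang and Rohe [6] gave an entrywise bound for degree-corrected block models. It requires a bounded degree ratio and measures the error against the largest entry. For sparse graphs, the distribution of a typical entry and its tail are studied in [7, 8]. None of these results controls the relative error of all entries when the degree ratio is unbounded.

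In this paper we obtain such control. First, we extend the total variation theorem of [1] to arbitrary degrees, and show that for general expanders some degree condition must remain. Next comes our main result, an element-wise bound for graphs with independent edges, which needs neither a degree ratio nor a spectral gap and lets the damping factor tend to one. It yields a necessary and sufficient condition for the mixture approximation when the minimum expected degree is superlogarithmic and the preference vector is comparable to the uniform one. We then turn to Chung-Lu graphs. For a class that contains Erdős–Rényi (ER) and power-law graphs we find an exact criterion, valid also at logarithmic degrees, where the degrees themselves do not concentrate uniformly. We end with the SBM and with lower bounds.

## 2 Definitions

Graphs have vertex set $\{1,\dots,n\}$, $n\ge3$, and symmetric adjacency matrix $A$. Loops are allowed and add one to the degree. Let $d=A\mathbf 1$, $D=\operatorname{diag}(d)$, $P=AD^{-1}$, $\mathrm{vol}=\sum_i d_i$ and $\mu=d/\mathrm{vol}$. The eigenvalues of $Q=D^{-1/2}AD^{-1/2}$ are $1=\lambda_1\ge\dots\ge\lambda_n$, and $\lambda=\max(|\lambda_2|,|\lambda_n|)$. The $i$-th unit vector is $\mathbf 1_i$.

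Let $v$ be a probability vector (the preference vector), $\alpha\in(0,1)$ the damping factor, and $\beta=1-\alpha$. PageRank and the mixture of [1] are
$$\pi=\beta(I-\alpha P)^{-1}v,\qquad \pi^*=\alpha\mu+\beta v. \tag{1}$$
These definitions also apply to weighted graphs with positive degrees. Inequalities between vectors are entrywise. Since $Pd=d$ and $(I-\alpha P)^{-1}\ge0$,
$$c_1d\le v\le c_2d\quad\Longrightarrow\quad c_1d\le\pi\le c_2d. \tag{2}$$

We measure errors by
$$d_{TV}(x,y)=\tfrac12\|x-y\|_1,\qquad \Delta(x,y)=\max_i|x_i/y_i-1|.$$
If the graph has an isolated vertex, we set $\Delta(\pi,\cdot)=\infty$.

An event holds with high probability (w.h.p.) if its probability is $1-O(n^{-c})$ for some $c>0$. We write $f\gg g$ for $g=o(f)$. Conditions such as $v_i=\Theta(1/n)$ are uniform in $i$. The positive constants $c,C$ may change from line to line.

We use the Chernoff and Bernstein bounds: a sum $X$ of independent $[0,1]$-valued variables with mean $w$ satisfies, for $x,y>0$,
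$$\mathbb P(X\le(1-x)w)\le e^{-x^2w/2},\qquad \mathbb P(|X-w|\ge y)\le2e^{-y^2/(2w+2y/3)}. \tag{3}$$

## 3 Convergence in total variation

Theorem 1 of [1] gives $d_{TV}(\pi,\pi^*)\to0$ when $\lambda\to0$, $d_{\max}/d_{\min}=O(1)$ and $\|v\|_2=O(n^{-1/2})$. Our first result replaces the last two assumptions by a comparison of $v$ with $\mu$.

**Theorem 1.** *For every graph without isolated vertices, every $v$ and $\alpha$, and every $T>0$,*
$$d_{TV}(\pi,\pi^*)\le\alpha\Big(\tfrac12\lambda\sqrt T+\sum_j(v_j-T\mu_j)_+\Big).$$

*Observations:*

1. Under the assumptions of [1], the sum is at most $T^{-1}\sum_jv_j^2/\mu_j=O(1/T)$. Letting $T\to\infty$ slowly recovers their result.
2. For uniform $v$, the sum is at most the fraction of vertices of degree below $\mathrm{vol}/(nT)$. It is thus enough that all but $o(n)$ vertices have degree $\gg\lambda^2\,\mathrm{vol}/n$.

The proof reduces the problem to one step of the walk. A similar two-sided $L^1$ estimate for $\pi-\mu$ is due to Grolmusz [9].

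**Lemma 1.** *In a weighted graph with positive degrees, let $r=Pv-\mu$, $\eta=\max_i|r_i|/\pi_i^*$ and $\delta=\Delta(\pi,\pi^*)$. Then*
$$\tfrac12\alpha\beta\|r\|_1\le\|\pi-\pi^*\|_1\le\alpha\|r\|_1,\qquad \delta\le\eta(2+\delta),\qquad \alpha\beta\eta\le\delta(2+\alpha\beta\eta).$$
*In particular, for fixed $\alpha$, $\delta\to0$ if and only if $\eta\to0$.*

**Proof:** From (1) and $P\mu=\mu$ we get $(I-\alpha P)(\pi-\pi^*)=\alpha\beta r$. The $L^1$ bounds follow because $P$ is column-stochastic. Next,
$$|\pi-\pi^*|\le\alpha\beta\eta(I-\alpha P)^{-1}\pi^*=\alpha\eta(\alpha\mu+\beta\pi)\le\eta(2+\delta)\pi^*.$$
Finally, $P\pi^*=\mu+\beta r$, so $\alpha\beta|r|\le\delta(\pi^*+\alpha P\pi^*)\le\delta(2\pi^*+\alpha\beta|r|)$. ∎

**Proof of Theorem 1:** Write $v=v'+v''$ with $v'_j=\min(v_j,T\mu_j)$. Let $x=Pv'-\|v'\|_1\mu$, and let $q=(\sqrt{\mu_j})_j$ be the leading eigenvector of $Q$. Then $D^{-1/2}x=(Q-qq^T)D^{-1/2}v'$. By Cauchy–Schwarz,
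$$\|x\|_1^2\le\sum_jx_j^2/\mu_j\le\lambda^2\sum_j(v'_j)^2/\mu_j\le\lambda^2T.$$
Also $\|r-x\|_1\le2\|v''\|_1$. Now apply Lemma 1. ∎

*Example (expansion alone is not enough).* Let $n=2N$ with $N$ even, and let $1\le k=o(N)$. Take a complete graph on $N$ vertices, split into halves $U$ and $U'$. Join each of the other $N$ vertices to $k$ vertices of $U'$, so that each vertex of $U'$ receives $2k$ of these edges.

The complete graph contributes to $Q$ a positive semidefinite matrix of rank one, plus a diagonal matrix of norm at most $1/(N-1)$. The other edges contribute a matrix of norm at most $\sqrt{2k/(N-1)}$. By Weyl's inequality, $\lambda=O(\sqrt{k/N})\to0$.

For uniform $v$, however, $\mu(U)\to1/2$ while $(Pv)(U)\le1/4+o(1)$. Lemma 1 gives $d_{TV}(\pi,\pi^*)\ge\alpha\beta/8-o(1)$. The degree ratio is asymptotic to $N/k$, which may diverge arbitrarily slowly. Moreover, all degrees are at least $c\lambda^2\,\mathrm{vol}/n$, so the order in Observation 2 cannot be improved.

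## 4 Element-wise convergence for independent edges

**Definition 1.** In a *graph with independent edges*, the entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with arbitrary means $p_{ij}=p_{ji}$. The *expected graph* has weights $\bar A=(p_{ij})$ and degrees $w_i=\sum_jp_{ij}$, assumed positive. Its transition matrix, degree distribution and PageRank are denoted by $\bar P$, $\bar\mu$ and $\bar\pi$.

We set
$$\rho=\max_j\frac{v_j}{w_j},\qquad \theta=1+\frac1{\beta w_{\min}},\qquad \varepsilon^2=\frac{\theta\rho\log n}{\min_i\bar\pi_i}.$$
By (2) we have $\bar\pi\le\rho w$, and hence
$$\theta\log n/w_{\min}\le\varepsilon^2. \tag{4}$$

**Theorem 2.** *For every $\alpha_0\in(0,1)$ there is a constant $C$ with the following property. Take any graph with independent edges, any $v$, and any $\alpha\in[\alpha_0,1)$ such that $w_{\min}\ge160\,\theta\log n$. With probability at least $1-4n^{-2}$ there is no isolated vertex and, for all $i$,*
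$$|\pi_i-\bar\pi_i|\le C\Big(\sqrt{\theta\rho\,\bar\pi_i\log n}+\theta\rho\log n+\frac{\theta\log n}{w_{\min}}\,\bar\pi_i\Big). \tag{5}$$
*In particular, if $\varepsilon^2\le1/160$, then the degree assumption holds and $\Delta(\pi,\bar\pi)\le3C\varepsilon$ with the same probability.*

*Discussion:* For uniform $v$ we have $\rho=1/(nw_{\min})$, and (1) and (2) give $n\bar\pi_i\ge\max(\beta,w_{\min}/w_{\max})$. Therefore
$$\varepsilon^2\le\frac{\theta\log n}{w_{\min}}\min\Big(\frac1\beta,\frac{w_{\max}}{w_{\min}}\Big). \tag{6}$$
If $\beta w_{\min}\gg\log n$, the relative error is thus $O(\sqrt{\log n/(\beta w_{\min})})$, whatever the edge probabilities. If the degree ratio is bounded, convergence needs only $w_{\min}\gg\log n$ and $\beta w_{\min}^2\gg\log n$. Section 7 shows that the dependence on $\beta$ is right in both cases.

For fixed $\alpha$ and arbitrary $v$, we have $\rho\le\|\bar\pi\|_\infty/(\beta w_{\min})$. So (5) gives $\|\pi-\bar\pi\|_\infty=O(\|\bar\pi\|_\infty\sqrt{\log n/w_{\min}})$. This is the bound on undirected PageRank in [6, Theorem 2], now without the block structure or the bounded degree ratio.

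**Corollary 1.** *Fix $\alpha$ and suppose that $\varepsilon\to0$, as is the case when $v_i=\Theta(1/n)$ and $w_{\min}\gg\log n$. Then $\Delta(\pi,\pi^*)\to0$ in probability if and only if*
$$\max_i\frac{|(\bar Pv)_i-\bar\mu_i|}{v_i+\bar\mu_i}\to0.$$

**Proof:** By Theorem 2, (3) and (4), w.h.p.
$$\Delta(\pi,\bar\pi)=O(\varepsilon),\qquad \Delta(\pi^*,\alpha\bar\mu+\beta v)=O(\varepsilon). \tag{7}$$
Apply Lemma 1 to the expected graph. ∎

To prove Theorem 2 we work with $D^{-1}\pi$, which solves $(D-\alpha A)g=\beta v$. We modify this equation at vertices of unusually low degree, so that our estimates hold for every graph. For a symmetric matrix $a$ with entries in $[0,1]$ and row sums $d_j$, define
$$\kappa_j=\frac{(w_j/2-d_j)_+^2}{w_j},\qquad \hat d_j=d_j+\kappa_j,\qquad H=\operatorname{diag}(\hat d)-\alpha a,\qquad g(a)=\beta H^{-1}v. \tag{8}$$
Then $\bar g:=g(\bar A)$ has entries $\bar\pi_i/w_i$, and $g(A)=D^{-1}\pi$ whenever $d\ge w/2$.

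Below, $e$ ranges over unordered pairs of vertices, including loops, and $a^{-e}$ is $a$ with the weight of $e$ set to zero. The next two lemmas hold under the assumptions of Theorem 2, with constants depending only on $\alpha_0$. They are proved in Appendix A.

**Lemma 2.** *There is $C_1\ge1$ such that, with $\gamma=C_1\theta\rho/w_i$, every symmetric 0–1 matrix $a$ satisfies*
$$\max_e|g_i(a)-g_i(a^{-e})|\le\gamma,\qquad \sum_e\big(g_i(a)-g_i(a^{-e})\big)^2\le\gamma\,g_i(a).$$

**Lemma 3.** *For every $i$,*
$$|\mathbb Eg_i(A)-\bar g_i|\le C\Big(\frac{\theta\log n}{w_{\min}}\,\bar g_i+\frac\rho n\Big).$$

The factor $g_i(a)$ in Lemma 2 is what allows relative bounds for small entries. We also need Massart's modified logarithmic Sobolev inequality.

**Lemma 4** ([10, Theorem 6.6]). *Let $Z$ be a bounded function of independent variables $X_e$, and let $Z_e$ be a bounded function of the variables other than $X_e$. With $\varphi(x)=\exp(x)-x-1$, for all real $t$,*
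$$t\,\mathbb E[Z\exp(tZ)]-\mathbb E[\exp(tZ)]\log\mathbb E[\exp(tZ)]\le\sum_e\mathbb E\big[\exp(tZ)\,\varphi(-t(Z-Z_e))\big].$$

**Proof of Theorem 2:** Fix $i$, and write $g_i=g_i(A)$ and $L=\log n$. Put
$$Z=\sqrt{g_i+\gamma L},\qquad Z_e=\sqrt{g_i(A^{-e})+\gamma L}.$$
Since $|Z-Z_e|\le|g_i-g_i(A^{-e})|/Z$, Lemma 2 gives $|Z-Z_e|\le\sqrt{\gamma/L}$ and $\sum_e(Z-Z_e)^2\le\gamma$.

We have $\varphi(x)\le x^2$ for $|x|\le1$. So for $0<|t|\le\sqrt{L/\gamma}$, Lemma 4 shows that the derivative of $t^{-1}\log\mathbb E\exp(tZ)$ is at most $\gamma$. Integrating from zero,
$$\mathbb E\exp(t(Z-\mathbb EZ))\le\exp(\gamma t^2),\qquad |t|\le\sqrt{L/\gamma}.$$
Letting $t\to0$ gives $\operatorname{Var}Z\le2\gamma$. Taking $t=\pm\sqrt{L/\gamma}$ gives $|Z-\mathbb EZ|\le4\sqrt{\gamma L}$ with probability at least $1-2n^{-3}$.

Now $g_i-\mathbb Eg_i=(Z-\mathbb EZ)(Z+\mathbb EZ)-\operatorname{Var}Z$ and $\mathbb EZ\le\sqrt{\mathbb Eg_i}+\sqrt{\gamma L}$. On the same event, therefore,
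$$|g_i-\mathbb Eg_i|\le8\sqrt{\gamma L\,\mathbb Eg_i}+26\gamma L.$$
As $\rho/n\le\gamma$, Lemma 3 gives $\mathbb Eg_i\le C(\bar g_i+\gamma)$, and then
$$|g_i-\bar g_i|\le C\Big(\sqrt{\gamma L\bar g_i}+\gamma L+\frac{\theta L}{w_{\min}}\bar g_i\Big). \tag{9}$$

By (3), $|d_i-w_i|\le3\sqrt{w_iL}\le w_i/2$ with probability at least $1-2n^{-3}$. This and (9) hold for all $i$ with probability at least $1-4n^{-2}$. In that case $\pi_i=d_ig_i$, so
$$|\pi_i-\bar\pi_i|\le2w_i|g_i-\bar g_i|+3\sqrt{w_iL}\,\bar g_i.$$
The last term is at most $3\sqrt{\rho\bar\pi_iL}$ because $\bar g_i\le\rho$. Together with (9) and $w_i\gamma=C_1\theta\rho$, this proves (5). The last assertion follows from (4). ∎

## 5 Chung-Lu random graphs

### 5.1 Arbitrary expected degrees

**Definition 2** ([13]). Let $w_1,\dots,w_n>0$ have sum $W=n\bar w$, with $w_{\max}^2\le W$. The *Chung-Lu graph* has independent edges with $p_{ij}=w_iw_j/W$.

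**Corollary 2.** *Fix $\alpha$ and consider a Chung-Lu graph with $w_{\min}\gg\log n$. Suppose either that $v_i=\Theta(1/n)$, or that $v_i=O(1/n)$ and $\bar w=O(w_{\min})$. Then w.h.p.*
$$\Delta(\pi,\pi^*)=O\big(\sqrt{\log n/w_{\min}}\big).$$

**Proof:** Here $\bar P=\bar\mu\mathbf 1^T$, so $\bar\pi=\alpha\bar\mu+\beta v$. In both cases $\bar\pi_i\ge c/n$ and $\rho=O(1/(nw_{\min}))$. Apply (7). ∎

This contains [1, Theorem 2] and removes its condition $w_{\max}=O(w_{\min})$. It also covers the power-law graphs simulated in [1], where $w_{\min}=\Theta(n^{1/6})$ and the maximum relative error did not appear to vanish. For uniform $v$ it does vanish, and is $O(n^{-1/12}\sqrt{\log n})$.

### 5.2 An exact criterion

The mixture $\pi^*$ uses the observed degrees, so it may remain accurate when these are far from their means. The next theorem says when this happens.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $K\ge1$. Consider Chung-Lu graphs with $\max(\bar w,\log n)\le Kw_{\min}$, and let $1/K\le nv_i\le K$ for all $i$. Then $\Delta(\pi,\pi^*)\to0$ in probability if and only if both of the following hold:*

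*(a) $\sum_jw_j^ke^{-w_j}\to0$ for every fixed integer $k\ge0$;*

*(b) $\|v-\bar\mu\|_1\log n/\bar w\to0$.*

*Observations:* Let $v$ be uniform and $w_{\min}\ge c\log n$.

1. For ER graphs with loops, $w_i=np$, so (b) is automatic. The approximation holds if and only if $(np-\log n)/\log\log n\to\infty$. The sufficient condition in [1] is $np\gg\log n$.
2. For power-law weights with a fixed exponent above 2 and $w_{\max}\gg w_{\min}$, we have $\bar w=O(w_{\min})$, and $\|v-\bar\mu\|_1$ stays away from zero. The approximation holds if and only if $w_{\min}\gg\log n$.

We need two lemmas, proved in Appendix B. Given $\xi\in(0,1/2)$, call $j$ *irregular* if $|d_j/w_j-1|>\xi$.

**Lemma 5.** *In the setting of Theorem 3, let $\bar w=O(\log n)$ and fix $\xi$. There is a constant $C_\xi$ such that w.h.p. every vertex $i$ has at most $C_\xi w_i/\bar w$ irregular neighbours.*

**Lemma 6.** *Let $Y$ be a sum of independent centred variables bounded by 1 in absolute value, with $\operatorname{Var}Y=\sigma^2$. If $\sigma$ and $n$ exceed an absolute constant, then*
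$$\mathbb P\big(Y\ge\tfrac1{25}\min(\sigma^2,\sigma\sqrt{\log n})\big)\ge n^{-1/4}.$$

**Proof of Theorem 3:** If $\bar w\gg\log n$, then (a) and (b) hold, and Corollary 2 gives convergence. By passing to subsequences we may therefore assume $\bar w=\Theta(\log n)$.

Put $y_j=v_j/\bar\mu_j-1$. Then $0\le1+y_j\le K^2$, $\sum_j\bar\mu_jy_j=0$ and $\sum_j\bar\mu_j|y_j|=\|v-\bar\mu\|_1$. With sums over the neighbours of $i$, define
$$T_i=\sum_{j\sim i}\Big((1+y_j)\frac{w_j}{d_j}-1\Big),\qquad Y_i=\sum_{j\sim i}y_j.$$
If no vertex is isolated, then $T_i=W(Pv)_i-d_i$.

With probability tending to one, $\mathrm{vol}=(1+o(1))W$ and $|d_i-w_i|\le w_i/2+C\log n$ for all $i$. Then $W\pi_i^*=\Theta(\bar w+d_i)=\Theta(w_i)$. By Lemma 1, the convergence in the theorem is equivalent to the following: with probability tending to one no vertex is isolated, and $\max_i|T_i|/w_i\to0$ in probability.

Fix $\xi$. The neighbours that are not irregular contribute at most $C\xi w_i$ to $|T_i-Y_i|$, with $C$ independent of $\xi$. An irregular neighbour $j$ contributes $Wv_j/d_j-(1+y_j)$ to $T_i-Y_i$. By Lemma 5, with probability tending to one, for all $i$,
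$$|T_i-Y_i-R_i|\le(C\xi+o(1))w_i,\qquad R_i:=\sum_{j\sim i,\ j\text{ irregular}}\frac{Wv_j}{d_j}\ge0. \tag{10}$$
Note that $\bar w/K\le Wv_j\le K\bar w$.

*Sufficiency.* Condition (b) now means $\sum_j\bar\mu_j|y_j|\to0$. For fixed $t>0$ this gives
$$\mathbb Ee^{t|Y_i|}\le\exp\Big(w_i\sum_j\bar\mu_j(e^{t|y_j|}-1)\Big)=e^{o(w_i)}.$$
With $t=3K/\xi$ we get $\mathbb P(|Y_i|\ge\xi w_i)\le n^{-2}$ for large $n$. Hence (b) implies
$$\max_i|Y_i|/w_i\to0\quad\text{in probability}. \tag{11}$$
The Chernoff bound $\mathbb P(d_j\le k)\le e^{-w_j}(ew_j/k)^k$ for $1\le k\le w_j$, together with (a), shows that $d_{\min}\to\infty$ in probability. By Lemma 5, $R_i\le C_\xi Kw_i/d_{\min}$. Since $\xi$ is arbitrary, (10) and (11) prove convergence.

*Necessity of (b).* Suppose that $\|v-\bar\mu\|_1\ge c_0>0$ along a subsequence. Call $i$ *light* if $w_i\le2\bar w$. At least $n/2$ vertices are light. Fix a set $I$ of $\lfloor\sqrt n\rfloor$ of them, so that $\bar\mu(I)\le2/\sqrt n$.

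The variables $Y_i'=\sum_{j\notin I}A_{ij}y_j$, $i\in I$, are independent and have mean $o(1)$. We have $p_{ij}\le w_i/\sqrt W=o(1)$ and $\sum_j\bar\mu_jy_j^2\ge c_0^2$, so their variances are at least $c\log n$. Apply Lemma 6 to $K^{-2}(Y_i'-\mathbb EY_i')$. With probability tending to one, some $i\in I$ has $Y_i'\ge c\log n$.

Choose the first such $i$. The edges inside $I$ are independent of this choice, so $Y_i=Y_i'$ with probability $1-o(1)$. For small $\xi$, (10) gives $T_i\ge cw_i$, and convergence fails.

*Necessity of (a).* We may assume (b), and hence (11). Suppose that (a) fails for some $k$, and put $l=k+1$. Along a subsequence $\sum_jw_j^le^{-w_j}\to\infty$. The terms with $w_j>3\log n$ contribute $o(1)$.

For $w_j\le3\log n$, let $E_j$ be the event that $j$ has exactly $l$ neighbours, all of them light. The $\bar\mu$-mass $z$ of the light vertices is at least $1/(2K)$. All edge probabilities at $j$ are at most $n^{-1/3}$ for large $n$. So, uniformly in $j$,
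$$\mathbb P(E_j)=(1+o(1))\,e^{-w_j}(zw_j)^l/l!,$$
and $\sum_j\mathbb P(E_j)\to\infty$.

For $j\ne j'$, the events $E_j$ and $E_{j'}$ are independent given $A_{jj'}$. If $A_{jj'}=0$, the same formula gives their conditional probabilities. If $A_{jj'}=1$, each is zero or is given by the formula with $l-1$ in place of $l$, which is smaller. Thus $\mathbb P(E_j\cap E_{j'})\le(1+o(1))\mathbb P(E_j)\mathbb P(E_{j'})$. By Chebyshev's inequality, some $E_j$ occurs with probability tending to one.

Such a $j$ is irregular, and any neighbour $i$ of $j$ has $R_i\ge\bar w/(Kl)\ge w_i/(2Kl)$. For small $\xi$, (10) and (11) again give $T_i\ge cw_i$. ∎

## 6 The Stochastic Block Model

Theorem 2 applies to block models with any number of communities. For fixed $\alpha$, $v_i=\Theta(1/n)$ and $w_{\min}\gg\log n$, it gives element-wise convergence to $\bar\pi$, whatever the block sizes. It also allows $v$ to be supported on a small set, as we show for the symmetric model of [1].

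**Corollary 3.** *Fix $\alpha$. Take two communities of size $n/2$, with edge probability $p$ inside them (loops included) and $q\in(0,p)$ between them. Let $b=(p-q)/(p+q)$, and let $x_i=\pm n^{-1/2}$ according to the community of $i$. If $\|v\|_\infty\log n=o(q)$, then w.h.p., uniformly in $i$,*
$$\pi_i=\Big(1+O\big(\sqrt{\|v\|_\infty\log n/q}\big)\Big)\Big(\frac\alpha n+\beta v_i+\frac{\alpha\beta b}{1-\alpha b}(x^Tv)x_i\Big).$$

**Proof:** As in [1], $\bar P=\mathbf 1\mathbf 1^T/n+bxx^T$, so the second factor is $\bar\pi_i$. All expected degrees equal $w_{\min}\ge nq\gg\log n$. Finally, $\rho=\|v\|_\infty/w_{\min}$ and $\bar\pi_i\ge\alpha\beta(\bar Pv)_i\ge\alpha\beta q/w_{\min}$. Apply Theorem 2. ∎

If $v$ is uniform on $s$ seeds, the condition reads $sq\gg\log n$.

## 7 Lower bounds

The following examples match the two rates that follow from (6).

**Proposition 1.** *Let $v$ be uniform, $\alpha\in[1/2,1)$, and let $m\le n^{1/4}$ be a positive integer. There is an absolute constant $c>0$ such that the following holds for large $n$.*

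*(i) If $\beta m\ge\log n$, there is a graph with independent edges and $w_{\min}=\Theta(m)$ for which w.h.p. $\Delta(\pi,\bar\pi)\ge c\sqrt{\log n/(\beta m)}$.*

*(ii) If $\beta m\le1$ and $\beta m^2\ge\log n$, there is one with all expected degrees $\Theta(m)$ for which w.h.p. $\Delta(\pi,\bar\pi)\ge c\sqrt{\log n/(\beta m^2)}$.*

**Proof:** Here cliques are deterministic and include loops. We take $\lfloor\sqrt n/4\rfloor$ disjoint independent copies of a small graph, and split the remaining vertices into cliques of size between $m$ and $2m$. In both the realized and the expected graph, with weights $a$, the vector $f=nD^{-1}\pi$ satisfies $0\le f\le1/m$ by (2), and
$$\beta d_jf_j+\alpha\sum_ka_{jk}(f_j-f_k)=\beta. \tag{12}$$
Let $X$ be the total weight of the random edges in a copy.

(i) A copy consists of cliques $S$ and $S'$ of sizes $m$ and $m^2$, and a vertex $x$. Join $x$ to $m$ fixed vertices of $S'$, and to each vertex of $S$ with probability $\beta$.

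At a minimum of $f$ on $S$, (12) gives $(\beta m+1)f_j\ge\beta$. At a maximum on $S'$, it gives $\beta m^2f_j\le\beta+1/m$. Thus $f\ge1/m-1/(\beta m^2)$ on $S$ and $f\le2/m^2$ on $S'$. Since $n\pi_x=\beta+\alpha\sum_ka_{xk}f_k$, we obtain
$$n\bar\pi_x\le\beta+\alpha\beta+\frac2m\le4\beta,\qquad n\pi_x\ge\beta+\frac{\alpha X}m\Big(1-\frac1{\beta m}\Big).$$
By Lemma 6, w.h.p. some copy has $X\ge\beta m+c\sqrt{\beta m\log n}$. This proves (i).

(ii) A copy consists of cliques $S$ and $S'$ of sizes $m$ and $2m$. Each of $m$ fixed disjoint pairs between them is an edge with probability $\beta m/2$. Put $\zeta=\alpha X/(\beta m^2)$. By (3), w.h.p. $\zeta\le6$ in every copy.

Each vertex has at most one edge leaving its clique. So (12) shows that there are numbers $y,z$ with $mf_j=y+O(1/m)$ on $S$ and $mf_j=z+O(1/m)$ on $S'$. Summing (12) over each clique gives
$$y+\zeta(y-z)=1+O(1/m),\qquad 4z-\zeta(y-z)=2+O(1/m).$$
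Hence $n\pi_j=1-2\zeta/(4+5\zeta)+O(1/m)$ on $S$. The same formula with $\zeta=\alpha/2$ gives $n\bar\pi_j$. By Lemma 6, w.h.p. some copy has $\zeta-\alpha/2\ge c\sqrt{\log n/(\beta m^2)}\gg1/m$. This proves (ii). ∎

## 8 Conclusions

The role of the bounded degree ratio in [1] depends on the model. For general expanders it can be weakened but not simply dropped. For independent edges it is unnecessary: with fixed damping and uniform restart, $w_{\min}\gg\log n$ alone makes every entry of PageRank asymptotic to its value in the expected graph. It remains open whether the logarithm in the last term of (5) is needed, and what replaces Theorem 3 when the average degree is much larger than the minimum degree.

## A Proofs of the lemmas in Section 4

### A.1 Preliminary estimates

Fix $a$ as in (8) and a vertex $i$, and put $h_j=\beta d_j+\kappa_j$. If $d_j\le w_j/2$, then $\hat d_j=w_j/4+d_j^2/w_j$. Therefore
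$$(Hx)_j=h_jx_j+\alpha\sum_ka_{jk}(x_j-x_k),\qquad h_j\ge\beta\hat d_j\ge\beta w_j/4. \tag{13}$$
The matrix $H$ is symmetric and positive definite. By the Neumann series, $G=H^{-1}\ge0$, and $G_{jk}>0$ exactly when $j$ and $k$ lie in the same component of $a$.

Write $g=g(a)$ and $u=G\mathbf 1_i$, so that $g_i=\beta\sum_jv_ju_j$. We claim that
$$0\le g_j\le4\rho,\qquad 0\le u_j\le u_i\le16\theta/w_i,\qquad \beta u_i\le4/w_i. \tag{14}$$
The first bound follows from $Gh=\mathbf 1$ and $\beta v\le4\rho h$. At a maximum $j$ of $u$, (13) gives $(Hu)_j>0$, so $j=i$. Next, $\sum_jh_ju_j=1$, which gives the last bound and also $\sum_ju_j\le4/(\beta w_{\min})$. Finally, $\hat d_iu_i=1+\alpha\sum_ka_{ik}u_k\le4\theta$, because $a_{ik}\le1$.

For $e=\{j,k\}$, let $\nabla_ex=|x_j-x_k|$, $M_e=\max(g_j,g_k)$ and
$$B_e=\alpha(\mathbf 1_j-\mathbf 1_k)(\mathbf 1_j-\mathbf 1_k)^T+\beta\sum_{l\in e}\mathbf 1_l\mathbf 1_l^T.$$
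For a loop, the sum has one term. Then $H=\sum_ea_eB_e+\operatorname{diag}(\kappa)$.

Since $Hg\ge0$, we have $\alpha\sum_ka_{lk}g_k\le\hat d_lg_l$. Thus, for every $y\ge0$,
$$\sum_ea_eM_e\sum_{l\in e}y_l\le\sum_{l,k}y_la_{lk}(g_l+g_k)\le\frac2\alpha\sum_l\hat d_lg_ly_l. \tag{15}$$

For a differentiable $\phi$, let $\Phi(s,t)=\phi(s)-\phi(t)-\phi'(t)(s-t)$. Apply (13) to the vector $(\phi(x_j))_j$, take the inner product with $y$, and use the symmetry of $H$. This gives
$$\begin{aligned}&\sum_jy_jh_j\big(x_j\phi'(x_j)-\phi(x_j)\big)+\alpha\sum_{j,k}a_{jk}y_j\Phi(x_k,x_j)\\&\qquad=\sum_jy_j\phi'(x_j)(Hx)_j-\sum_j\phi(x_j)(Hy)_j.\end{aligned} \tag{16}$$

### A.2 Proof of Lemma 2

Taking $\phi(t)=t^2$, $x=u$ and $y=g$ in (16) yields
$$\sum_jh_jg_ju_j^2+\alpha\sum_ea_eM_e(\nabla_eu)^2\le2g_iu_i. \tag{17}$$

For a vertex $l$ with $d_l\ge1$, let $s_l$ be the increase in $\kappa_l$ when $d_l$ drops by one. Then $0\le s_l\le1$ and $s_l\le(2(w_l/2-d_l)_++1)/w_l$. If $s_l>0$, then $d_l<w_l/2+1$, so $\hat d_l\le w_l$. The assumption $w_{\min}\ge\theta$ implies $\beta w_l^2\ge1$. Hence
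$$\hat d_ls_l^2\le8\kappa_l+2\hat d_l/w_l^2\le10h_l.$$
It follows that $c_l=|\beta-s_l|$ satisfies $c_l\le1$ and $\hat d_lc_l^2\le11h_l$. Set $c_l=0$ if $d_l=0$.

Only pairs with $a_e=1$ matter. For such a pair, let $H'$, $g'$ and $M_e'$ refer to $a^{-e}$. We have $H-H'=B_e-\sum_{l\in e}s_l\mathbf 1_l\mathbf 1_l^T$ and $g'-g=G(H-H')g'$. So
$$|g_i'-g_i|\le M_e'\Big(\alpha\nabla_eu+\sum_{l\in e}c_lu_l\Big)\le\frac{48\theta}{w_i}M_e'. \tag{18}$$
As $M_e'\le4\rho$, this proves the first assertion.

The bound (18) holds for every $i$. Using it at the endpoints of $e$ gives $M_e'\le M_e+M_e'/2$, so $(M_e')^2\le4M_e^2\le16\rho M_e$. We square the first inequality in (18), sum over $e$, and apply (15) and (17):
$$\sum_e(g_i'-g_i)^2\le48\rho\Big(\alpha\sum_ea_eM_e(\nabla_eu)^2+\frac{22}\alpha\sum_lh_lg_lu_l^2\Big)\le C\rho\,g_iu_i.$$
The second assertion follows from (14). ∎

### A.3 Proof of Lemma 3

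Let $\|x\|_e^2=x^TB_ex$. We first show that, for every $a$,
$$\sum_ea_e\|u\|_e\|g\|_e\le\frac6\alpha\Lambda,\qquad \Lambda:=(1+3\log n)g_i+\frac{4\rho}n. \tag{19}$$
This estimate is in the spirit of the localization of electrical flows [11, 12], and the idea of using entropy for such estimates comes from that line of work. Here we need a bound proportional to the single entry $g_i$.

The vector $u$ vanishes outside the component of $i$, so we restrict all sums to that component. There $u>0$, and either $g=0$, in which case (19) is trivial, or $g>0$.

For $\phi(t)=t\log(t/b)$ with $b>0$, we have $t\phi'(t)-\phi(t)=t$. The function $\Phi$ does not depend on $b$, and $\phi''(t)=1/t$ gives
$$\Phi(s,t)\ge\frac{(s-t)^2}{2\max(s,t)}. \tag{20}$$
We also use $t\log(b/t)\le3t\log n+b/n^3$, and $\rho\ge1/\sum_jw_j\ge n^{-2}$.

With $x=u$, $y=g$ and $b=u_i$, (16) and (14) give
$$\sum_jh_ju_jg_j+\alpha\sum_{j,k}a_{jk}g_j\Phi(u_k,u_j)=g_i+\beta\sum_jv_ju_j\log\frac{u_i}{u_j}\le\Lambda. \tag{21}$$
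With $x=g$, $y=u$ and $b=4\rho$, we have $\phi'(g_j)\le1$, and so
$$\alpha\sum_{j,k}a_{jk}u_j\Phi(g_k,g_j)\le g_i+g_i\log\frac{4\rho}{g_i}\le\Lambda. \tag{22}$$

Let $U_e=\max_{l\in e}u_l$. Then
$$2\|u\|_e\|g\|_e\le\frac{M_e}{U_e}\|u\|_e^2+\frac{U_e}{M_e}\|g\|_e^2\le\alpha\frac{M_e}{U_e}(\nabla_eu)^2+\alpha\frac{U_e}{M_e}(\nabla_eg)^2+4\beta U_eM_e.$$
Multiply by $a_e$ and sum. By (20)–(22), each of the first two terms contributes at most $2\Lambda$. By (15), (13) and (21), the third contributes at most $8\Lambda/\alpha$. This proves (19).

We now use a Lindeberg-type interpolation. For $t\in[0,1]$, independently for each $e$, let $a_e^t=A_e$ with probability $t$ and $a_e^t=p_e$ otherwise. Put $F(t)=\mathbb Eg_i(a^t)$, so that $F(0)=\bar g_i$ and $F(1)=\mathbb Eg_i(A)$. Let $\psi_e(x)$ be the value of $g_i$ when the weight of $e$ in $a^t$ is replaced by $x$. Then $F$ is a polynomial and
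$$F'(t)=\sum_e\mathbb E\big[p_e\psi_e(1)+(1-p_e)\psi_e(0)-\psi_e(p_e)\big]. \tag{23}$$

Let $\mathcal E_e$ be the event that each vertex $j$ has degree at least $w_j/2$ in $(a^t)^{-e}$. This event does not depend on $a_e^t$. It holds if each $j$ has degree at least $3w_j/4$ in $a^t$. By (3), it fails with probability at most $n\exp(-w_{\min}/32)\le n^{-3}$. By (14), these failures contribute at most $4\rho/n$ to (23) in absolute value.

Fix the weights other than $a_e^t$ so that $\mathcal E_e$ holds. For $x\in[0,1]$ we then have $H(x)=H(0)+xB_e$, and
$$\psi_e''(x)=2u(x)^TB_eG(x)B_eg(x).$$
The off-diagonal entries of $B_e$ are nonpositive and $G(x)\ge0$. So (14) gives
$$\|B_e^{1/2}G(x)B_e^{1/2}\|_2\le\operatorname{tr}(B_eG(x))\le\sum_{l\in e}G_{ll}(x)\le\nu:=\frac{32\theta}{w_{\min}}\le1.$$
For $x,y\in[0,1]$, the identity $g(x)=g(y)+(y-x)G(x)B_eg(y)$ shows that $\|g(x)\|_e\le2\|g(y)\|_e$. The same holds for $u$. Consequently, with $N_e(y)=\|u(y)\|_e\|g(y)\|_e$,
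$$\max_x|\psi_e''(x)|\le8\nu\min_yN_e(y).$$

By Taylor's formula, the bracket in (23) is at most $4\nu p_e\min_yN_e(y)$ in absolute value. Since $a_e^t$ has mean $p_e$, this is at most the conditional expectation of $4\nu a_e^tN_e(a_e^t)$. Summing over $e$ and applying (19) to $a^t$, we obtain
$$|F'(t)|\le C\big(\nu F(t)\log n+\rho/n\big).$$
As $\nu\log n\le1$, Gronwall's inequality gives $F(t)\le C(F(0)+\rho/n)$ on $[0,1]$. Substituting this back and integrating proves the lemma. ∎

## B Proofs of the lemmas in Section 5

### B.1 Proof of Lemma 5

Let $N_i$ count the irregular neighbours of $i$ other than $i$ itself. Fix an integer $k$ and a set $J\not\ni i$ of $k$ vertices. The variables $d_j'=\sum_{x\notin J\cup\{i\}}A_{jx}$, $j\in J$, are independent of each other and of the edges at $i$.

If $j$ is irregular, then $|d_j'-\mathbb Ed_j'|\ge\xi w_j-k-1\ge\xi w_j/2$ for large $n$. By (3), this has probability at most $q=2n^{-\xi^2/(12K)}$. Summing over ordered choices of $J$,
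$$\mathbb E[N_i(N_i-1)\cdots(N_i-k+1)]\le(w_iq)^k.$$
If $N_i\ge2kw_i/w_{\min}$, the product is at least $(w_i/w_{\min})^k$. This event therefore has probability at most $(w_{\min}q)^k$. Since $w_{\min}=O(\log n)$, a large fixed $k$ makes this at most $n^{-2}$. A union bound over $i$ finishes the proof, as a loop adds at most one neighbour and $\bar w\le Kw_{\min}$. ∎

### B.2 Proof of Lemma 6

This is a standard second moment argument. For $|x|\le1$ we have $x^2/3\le e^x-1-x\le x^2$. Hence $e^{t^2\sigma^2/4}\le\mathbb Ee^{tY}\le e^{t^2\sigma^2}$ for $0\le t\le1$. Take $t=\frac15\min(1,\sqrt{\log n}/\sigma)$. By the Paley–Zygmund inequality,
$$\mathbb P\big(e^{tY}\ge\tfrac12e^{t^2\sigma^2/4}\big)\ge\tfrac14e^{-4t^2\sigma^2}\ge\tfrac14n^{-4/25}\ge n^{-1/4}$$
for large $n$. On this event $Y\ge t\sigma^2/5$, provided that $t^2\sigma^2\ge20\log2$. The latter holds when $\sigma$ and $n$ are large. ∎
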